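# Dynamic parameterized quantum circuits: shallow ground states that must be mixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic parameterized quantum circuits (DPQCs) add single-qubit measurement and feedforward operations to a variational ansatz. They are at least as expressive as unitary circuits, and their outputs have been observed to become pure when trained on ground-state problems. We show that purity can be incompatible with low depth. On 5-regular graphs of logarithmic girth, we construct gapped, frustration-free local Hamiltonians on $n$ qubits for which:

1. A constant-depth DPQC with one layer of resets and no ancillas prepares an exact ground state.
2. Every state of depth $d<\frac18\log_2n-2$ has energy plus entropy at least $ne^{-C4^d}$, for a constant $C$. This holds even with all-to-all gates, ancillas and single-qubit feedforward.
3. A circuit with pure output needs depth $\Omega(\log n)$ to prepare a ground state exactly, and depth $\Omega(\log\log n)$ to have constant overlap with the ground space.

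We also prove a partial converse on Euclidean lattices. If the output of a constant-depth, geometrically local circuit has uniformly positive entropy density, then its support contains a pure state that can be prepared in constant depth with clean ancillas.

## I. Introduction

A variational algorithm can only return states that its ansatz contains. Deshpande, Hinsche, Najafi, Sharma, Sweke and Zoufal [1] proposed dynamic parameterized quantum circuits, in which two-qubit gates alternate with single-qubit feedforward operations such as resets. They proved that, under suitable random initialization, a local loss does not concentrate if every output qubit is close to such an operation. Their Observations 1 and 2 add that switching off or decoupling these operations recovers the underlying unitary ansatz.

For ground states, three considerations suggest that nothing more than this containment should hold.

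1. **Convexity:** Every pure state in the support of a mixed ground state is itself a ground state.
2. **Light cones:** Single-qubit feedforward sends no information between qubits, so it does not help to spread correlations.
3. **Numerics:** In the experiments of Ref. [1], initially mixed outputs purify during training. In an experiment of Ref. [2], deleting the dynamic layer after training lowered the energy.

On this view, feedforward is an aid to optimization, and a pure state of similar depth always does as well as the trained circuit. We show that this is false. The containment of Ref. [1] can be improved to an unbounded separation in depth, and there are problems on which every successful shallow circuit must have extensive entropy.

### A. Structure of this work

Section I B summarizes the results. Section II defines the circuits and Hamiltonians and discusses earlier work. Section III states the separation and explains the proof idea. Section IV treats lattices, and Section V lists open questions. All proofs are in the appendices.

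### B. Our results and contributions

#### 1. Expressivity

Our circuit places a Bell pair on each edge of a 5-regular graph, applies the same seven-qubit gate at each vertex, and resets one qubit per vertex.

**Theorem 1** (Exact preparation, informal). *This constant-depth DPQC prepares an exact ground state of a local Hamiltonian determined by the gate. For an explicit gate, the Hamiltonian has spectral gap at least $1/2$.*

#### 2. A tradeoff between energy and entropy

**Theorem 2** (Shallow ground states are mixed, informal). *Suppose that the graph has $N$ vertices and girth at least $\log_4N$. For the explicit gate, and for Haar-almost every gate, there is a constant $C$ such that every state $\rho$ of depth $d<\frac18\log_2n-2$ satisfies*
$$\operatorname{Tr}(H\rho)+S(\rho)\ \ge\ n\,e^{-C4^d}.$$

The ground energy is zero, and $S$ is the von Neumann entropy. A unitary circuit on the same qubits has $S=0$, so at any constant depth it misses the ground energy by an extensive amount. Likewise, an optimizer that drives the energy density of a constant-depth DPQC to zero must leave it with entropy $\Omega(n)$.

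#### 3. Lattices

**Theorem 3** (Pure states on lattices, informal). *Consider a constant-depth, geometrically local DPQC on a lattice of fixed dimension whose output has uniformly positive entropy density. The support of the output contains a pure state prepared by a constant-depth local unitary circuit with clean ancillas.*

Our explicit example has uniformly positive entropy density, so its tree-like geometry is essential.

## II. Circuits and Hamiltonians

### A. Dynamic circuits

We prove the lower bound for a class that contains the DPQCs of Ref. [1].

**Definition 1** (Depth-$d$ state). Start with $n$ system qubits and any number of ancillas, all in $|0\rangle$. Apply $d$ layers of two-qubit channels, each layer acting on arbitrary disjoint pairs. Single-qubit channels may be inserted anywhere at no cost. The state left after discarding the ancillas is a *depth-$d$ state*.

An ancilla is *clean* if it ends in $|0\rangle$. Entropies are in bits. We write $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. A Pauli string has *full support* if none of its factors is the identity.

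### B. The construction

Let $\Lambda$ be a simple 5-regular graph with $N$ vertices and girth $g$. Each vertex, or *site*, holds seven qubits, so $n=7N$. Qubits 1 to 5 are *legs*, one for each incident edge. Qubit 6 is the *inner* qubit, and qubit 7 is the *work* qubit.

Fix a seven-qubit unitary $V$. The circuit has three steps:

1. Prepare $|\Phi\rangle$ on the two legs of every edge.
2. Apply $V$ at every site.
3. Reset every work qubit to $|0\rangle$.

Call its output $\rho_*$. Since $V$ is a product of a bounded number of two-qubit gates, this is a DPQC of constant depth on a connectivity graph of bounded degree.

Define operators $M$ and $G$ on qubits 1 to 6 by
$$V\big(|\xi\rangle|00\rangle_{67}\big)=(M\otimes\mathbb 1)\big(|\xi\rangle|\Phi\rangle_{67}\big),\qquad G=M^\dagger M .$$
The right-hand side is an isometry in $\xi$ exactly when
$$\operatorname{Tr}_6G=2\cdot\mathbb 1. \tag{1}$$
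Thus Eq. (1) always holds, and every $M$ that satisfies it comes from some $V$.

For an edge $e=\{u,v\}$, let $\Phi_e$ project its two legs onto $|\Phi\rangle$. Let $\Pi_e$ be the orthogonal projector whose kernel is $(M_u\otimes M_v)\operatorname{ran}\Phi_e$. The Hamiltonian is
$$H=\sum_e\Pi_e+\sum_v|1\rangle\langle1|_{v,7}. \tag{2}$$
Each term is a projector on at most 12 qubits, and each qubit belongs to at most five terms.

For a set $T$ of three legs, consider the linear map
$$Z\longmapsto\operatorname{Tr}_T\big[(Z_T\otimes\mathbb 1)\,G\big]. \tag{3}$$
Its values act on the other two legs and the inner qubit. By Eq. (1), they lie in the 49-dimensional space of operators whose partial trace over the inner qubit is a multiple of the identity.

**Definition 2** (Admissible gate). The gate $V$ is *admissible* if $M$ is invertible and the map (3) has rank 49 for every $T$.

### C. Relation to existing results

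Earlier expressivity guarantees for DPQCs and related ansätze state that they contain a given unitary ansatz [1, 3]. Depth advantages are known when measurement outcomes can be communicated over long distances [4, 5]. Shared classical randomness gives a separation for generative models [6]. Our circuit uses neither resource, and by convexity shared randomness cannot lower the best achievable energy.

The closest earlier mechanism is that of quantum cellular automata. A locality-preserving unitary has a constant-depth implementation if a second copy of the system may be discarded [7]. Haah, Fidkowski and Hastings gave evidence that some three-dimensional examples are not themselves shallow local circuits [8]. The states obtained in this way are pure depth-$O(1)$ states in the sense of Definition 1. Our lower bound excludes all such states, unconditionally and with all-to-all gates.

The NLTS theorem [9, 10] gives an energy bound that does not deteriorate with constant depth, but it excludes shallow mixed states as well. To our knowledge, no local Hamiltonian was previously proved to have shallow ground states of which none is pure.

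The result also separates two notions of a trivial mixed state. One asks for preparation by a shallow channel. The other asks for a mixture of shallow pure states [11], a property recently established for one-dimensional Gibbs states [12]. Corollary 6 shows that $\rho_*$, which is trivial in the first sense, is almost perfectly distinguishable from every mixture of pure states of any fixed depth.

We borrow several tools. Equation (2) follows the parent-Hamiltonian construction for injective tensor networks [13]. Lemma 9 adapts the operator pushing of holographic codes [14]. The inequality in Lemma 10 is due to Tran *et al.* [15]. Appendix C uses the construction of error-correcting codes from Tverberg's theorem by Knill, Laflamme and Viola [16].

## III. Expressivity beyond pure states

### A. The separation

**Theorem 4** (Formal version of Theorem 1). *For every $V$, we have $\operatorname{Tr}(H\rho_*)=0$. Haar-almost every $V$ is admissible. There is an explicit admissible $V$ such that, for every $\Lambda$, all nonzero eigenvalues of $H$ are at least $1/2$, and the marginal of $\rho_*$ on any set $U$ of sites has entropy at least $0.99|U|$.*

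Erdős and Sachs [17] showed that for every $g\ge3$ there is a 5-regular graph of girth at least $g$ on at most $4^g$ vertices. The girth hypothesis below therefore holds for infinitely many $N$.

**Theorem 5** (Formal version of Theorem 2). *For every admissible $V$ there is a constant $C$ with the following property. If $g\ge\log_4N$ and $d<\frac18\log_2n-2$, then every depth-$d$ state $\rho$ satisfies*
$$\operatorname{Tr}(H\rho)+S(\rho)\ge n\,e^{-C4^d}.$$

**Corollary 6.** *Under the same hypotheses, and after increasing $C$, the following hold.*

*(a) Let $\Pi_0$ project onto the ground space. Every mixture $\sigma$ of pure depth-$d$ states satisfies*
$$\operatorname{Tr}(H\sigma)\ge ne^{-C4^d},\qquad \operatorname{Tr}(\Pi_0\sigma)\le\exp\!\big(-ne^{-C4^d}\big).$$

*(b) Suppose that a depth-$d$ DPQC with unitary two-qubit gates, $r$ single-qubit feedforward operations and $s$ ancillas prepares an exact ground state. Then $2r+s\ge ne^{-C4^d}$.*

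By part (a), exact pure ground states require depth at least $\frac18\log_2n-2$, and constant overlap requires depth $\frac12\log_2\log_2n-O(1)$. By part (b), the number of resets in our circuit is optimal up to a constant factor among ancilla-free DPQCs of any fixed depth.

### B. Proof idea

Apart from the work qubits, the ground states are obtained by applying $M$ at every site to the Bell pairs and an arbitrary state $\phi$ of the inner qubits. The state $\rho_*$ corresponds to maximally mixed $\phi$.

In a correlation function, each site that is not observed contributes a factor $G$. If its inner qubit is traced out, Eq. (1) turns this factor into the identity, and no correlation passes through the site. If its inner qubit instead carries a nonidentity Pauli operator, admissibility lets an operator on two legs be pushed to the other three.

Every *pure* state has a Pauli string of full support with nonzero expectation. This string lets operators pass through all sites at once. On a graph of large girth, every small region has enough outgoing legs for an operator at one site to be pushed out of the region. That site is then correlated with the complement of the region, which contradicts the light cone of a shallow circuit.

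### C. Caveats

1. **Precision:** The energy bound decays doubly exponentially in $d$. We do not prove a positive energy density that is independent of depth. The constants are large, and the separation is asymptotic.
2. **The resource:** A discarded ancilla can replace each reset. The separation is between circuits that may leave entropy behind and circuits whose output is pure.
3. **Feedforward:** Definition 1 does not allow free classical communication between qubits.
4. **Training:** We show what an optimal circuit must look like. We do not show that a particular optimizer finds it.

## IV. Lattices

**Theorem 7** (Formal version of Theorem 3). *Fix positive integers $D,q,d,\ell_0$ and a number $h>0$. Place at most $q$ qubits, including ancillas, at each site of $\{1,\dots,L\}^D$. Let $\rho$ be a depth-$d$ state whose two-qubit channels act within a site or between adjacent sites. Suppose that $S(\rho_Q)\ge h|Q|$ for every box $Q$ with all sides at least $\ell_0$.*

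*Then the support of $\rho$ contains a pure state prepared by a geometrically local unitary circuit with clean ancillas. The depth and the number of ancillas per site are bounded independently of $L$.*

If such a $\rho$ is a ground state of a Hamiltonian, then so is this pure state.

The proof compares volume with surface. The entropy inside a large box provides room for an exact error-correcting code, which can store everything that the circuit would have discarded near the boundary of the box. In a tree-like region the boundary is comparable to the volume, and this room is missing.

## V. Outlook and conclusions

Single-qubit feedforward leaves light cones unchanged, yet it can reduce the depth of ground-state preparation by an unbounded factor relative to unitary circuits on the same qubits. The purification observed in Ref. [1] is therefore not a general feature of successful training.

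Two questions remain open. First, can a local Hamiltonian have a shallow mixed ground state while all pure states of constant depth stay above one fixed energy density? Second, can the entropy hypothesis be removed from Theorem 7?

## Appendix A: Properties of the construction

*Proof of Theorem 4.*

**Zero energy.** Let $|\Omega\rangle$ be the product of the Bell pairs on the edges. Then
$$\rho_*=M^{\otimes N}\big(|\Omega\rangle\langle\Omega|\otimes2^{-N}\mathbb 1\big)M^{\dagger\otimes N}\otimes|0^N\rangle\langle0^N| .$$
For $e=\{u,v\}$, the factors $M_w$ with $w\notin e$ commute with $\Phi_e$. Hence the support of $\rho_*$ lies in $\ker\Pi_e$. The terms on the work qubits vanish as well.

**An explicit gate.** Write $\mathbb F_4=\{0,1,\omega,\omega^2\}$. The hexacode consists of the 64 words
$$\big(p(0),p(1),p(\omega),p(\omega^2),b,a\big),\qquad p(x)=ax^2+bx+c,\quad a,b,c\in\mathbb F_4 .$$
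Any three coordinates determine $(a,b,c)$. This follows from interpolation, except when the coordinates are $b$ and two evaluations, where it follows because squaring is injective. So any three coordinates take each triple of values exactly once.

Identify $0$ with $\mathbb 1$ and the nonzero elements with the three Pauli matrices. Let $\mathcal T$ be the 48 resulting strings whose sixth factor is not $\mathbb 1$, and set
$$G=\mathbb 1+\eta\sum_{w\in\mathcal T}w,\qquad \eta=2^{-13},\qquad M=\sqrt G .$$
Then $\|G-\mathbb 1\|<0.006$, so $M$ is invertible, and Eq. (1) holds.

Fix a triple $T$ of legs. The map (3) sends $\mathbb 1$ to $8\cdot\mathbb 1$. For $w\in\mathcal T$, it sends the restriction of $w$ to $T$ to $8\eta$ times the restriction of $w$ to the other three qubits. These images are nonzero multiples of 49 distinct Pauli strings, so the gate is admissible.

**Almost every gate.** The determinant of $M$ and the minors of the maps (3) are real-analytic functions on the connected group $\mathrm U(128)$. For each $T$, choose a $49\times49$ minor that is nonzero at the explicit gate. These minors and $\det M$ do not vanish identically, so their zero sets have Haar measure zero.

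**Entropy.** The channels at sites outside $U$ preserve the trace. Omitting work qubits, the marginal on $U$ is therefore $M^{\otimes U}(\tau\otimes2^{-|U|}\mathbb 1)M^{\dagger\otimes U}$ for a state $\tau$ of the legs. For the explicit gate its norm is at most $(1.006/2)^{|U|}\le2^{-0.99|U|}$.

**Gap.** We use the following inequality for orthogonal projectors [18, Lemma 6.3]:
$$PP'+P'P\ge-\gamma\,(P+P').$$
Here $\gamma$ is the largest overlap between unit vectors of the two ranges that are orthogonal to the intersection of the ranges.

Let $e_1,e_2$ be adjacent edges, and let $A=(M^{-1})^{\otimes3}$ act on their three sites. Then $\operatorname{ran}\Pi_{e_i}=AU_i$, where $U_i=\ker\Phi_{e_i}$. Put $U_0=U_1\cap U_2$, and take unit vectors $x_i\in AU_i$ orthogonal to $AU_0$.

Write $x_i=A(y_i+w_i)$, with $w_i\in U_0$ and with $y_i\in U_i$ orthogonal to $U_0$. Since $x_i\perp Aw_i$, we have $\|Ay_i\|\ge1$. Since $\Phi_{e_1}$ and $\Phi_{e_2}$ commute, $y_1\perp y_2$. Hence
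$$\|x_1+x_2\|^2\ge\frac{\|y_1\|^2+\|y_2\|^2}{\|A^{-1}\|^2}\ge\frac{2}{\|A\|^2\|A^{-1}\|^2}\ge2\left(\frac{0.994}{1.006}\right)^3>2-\frac18 .$$
The phase of $x_2$ is arbitrary, so $\gamma\le1/16$.

Each edge is adjacent to eight others, and the projectors of nonadjacent edges commute. Thus $H'=\sum_e\Pi_e$ satisfies $H'^2\ge(1-8/16)H'$. The remaining terms of $H$ act on other qubits and have gap one. ∎

## Appendix B: The tradeoff between energy and entropy

Throughout this appendix $V$ is admissible.

### 1. Pushing operators out of a small region

Fix a set $W$ of $m<2^{g/2}$ sites and a site $o\in W$.

**Lemma 8** (Ordering). *The set $W$ has an ordering that starts at $o$ and in which every site has at most two earlier neighbors.*

*Proof.* It suffices to show that every $U\subseteq W$ with $o\in U$ and $|U|\ge2$ contains a site other than $o$ with at most two neighbors in $U$. We can then place that site last and repeat.

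Suppose not. Choose $u\in U\setminus\{o\}$ and let $r=\lceil g/2\rceil-1$. The nonbacktracking walks in $U$ that start at $u$ and have length at most $r$ end at distinct sites, because $2r<g$. At most one of them ends at $o$. So for at least two choices of the first step, all such walks avoid $o$. Each of these choices accounts for at least $2^r-1$ sites. Counting $u$ and $o$ as well gives $|U|\ge2^{r+1}\ge2^{g/2}$, a contradiction. ∎

For a set $U\ni o$, let $|\Omega_U\rangle$ be the product of the Bell pairs on all edges that touch $U$. The legs of these edges that lie outside $U$ are the *outer legs* of $U$. For an operator $Q$ on the five legs of $o$ and an operator $Y$ on the outer legs, define
$$\Gamma_U(Q,Y)=\langle\Omega_U|\,Q\otimes\Big(\bigotimes_{v\in U\setminus\{o\}}G_v\Big)\otimes Y\,|\Omega_U\rangle .$$
This is an operator on the inner qubits of $U\setminus\{o\}$.

**Lemma 9** (Pushing). *There is a constant $a_0$, depending only on $V$, with the following property. Choose a nonidentity Pauli matrix $P_v$ for each $v\in W\setminus\{o\}$. For every Pauli string $Q$ on the legs of $o$, there is an operator $Y_Q$ with $\|Y_Q\|\le a_0^m$ such that, for all Pauli strings $Q'$,*
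$$\Gamma_W(Q',Y_Q)=\delta_{QQ'}\bigotimes_{v\in W\setminus\{o\}}P_v .$$

*Proof.* We add sites in the order of Lemma 8, using the identity $\langle\Phi|A\otimes Z|\Phi\rangle=\frac12\operatorname{Tr}(AZ^{\mathsf T})$. For $U=\{o\}$, the choice $Y=Q^{\mathsf T}$ gives $\Gamma_U(Q',Y)=\delta_{QQ'}$.

Suppose that $Y$ has been found for $U$, and let $v$ be the next site. Let $J$ be the legs of $v$ whose edges lead to $U$, so that $|J|\le2$. These are outer legs of $U$. Let $J'$ be the remaining legs of $v$.

For each Pauli string $B$ on $J$, there is an operator $Z_B$ on the partners of the legs in $J'$ such that
$$\langle\Phi|^{\otimes J'}\,(G_v\otimes Z_B)\,|\Phi\rangle^{\otimes J'}=2^{-|J'|}\operatorname{Tr}_{J'}\big[Z_B^{\mathsf T}G_v\big]=B\otimes P_v . \tag{4}$$
For $|J|=2$ this is admissibility, since $P_v$ is traceless. For $|J|<2$, apply admissibility to a triple in $J'$, with $B$ padded by identities. Then pad the resulting operator by identities and rescale it.

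Expand $Y=\sum_BB\otimes Y_B$, where $\|Y_B\|\le\|Y\|$. The operator $Y'=\sum_BZ_B\otimes Y_B$ acts on the outer legs of $U\cup\{v\}$. Contracting the new Bell pairs first and using Eq. (4) gives
$$\Gamma_{U\cup\{v\}}(Q',Y')=\Gamma_U(Q',Y)\otimes P_v .$$
Moreover, $\|Y'\|\le16\max_B\|Z_B\|\,\|Y\|$. There are only finitely many choices of $(J,B,P_v)$, so the norm grows by at most a constant factor at each step. ∎

### 2. Pure states have correlations of full support

**Lemma 10.** *Let $\phi$ be a vector on $m$ qubits and an additional system $R'$. There are a Pauli string $P$ of full support on the $m$ qubits and a Hermitian operator $X$ on $R'$, with $\|X\|\le1$, such that*
$$\langle\phi|P\otimes X|\phi\rangle\ge3^{-m}\|\phi\|^2 .$$

*Proof.* All sums over $P$ run over strings of full support. First let $\chi$ be a unit vector on the $m$ qubits alone, and let $\mathsf S_j$ swap the two copies of qubit $j$. Then
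$$\sum_P\langle\chi|P|\chi\rangle^2=\langle\chi|^{\otimes2}\bigotimes_{j=1}^m(2\mathsf S_j-\mathbb 1)\,|\chi\rangle^{\otimes2}.$$
Each factor has eigenvalue $1$ on the symmetric subspace and $-3$ on the antisymmetric subspace. The vector $\chi^{\otimes2}$ is invariant under the product of all the swaps, so each of its components has an even number of antisymmetric positions. The sum is therefore at least one [15]. It follows that $\sum_P|\langle\chi|P|\chi\rangle|\ge1$.

Now write $\phi=\sum_k\phi_k\otimes|k\rangle$ in an orthonormal basis of $R'$. Summing over $k$ gives $\sum_P\sum_k|\langle\phi_k|P|\phi_k\rangle|\ge\|\phi\|^2$. Choose the string $P$ that contributes most among the $3^m$ strings, and take $X=\sum_k\operatorname{sgn}\langle\phi_k|P|\phi_k\rangle\,|k\rangle\langle k|$. ∎

### 3. The local bound

Let $\rho$ be any state of the $n$ qubits, and let $\Psi$ be a purification with purifying system $F$. Let $R$ consist of $F$ and all sites outside $W$. Define $\iota=I(o:R)_\Psi$, and let $\varepsilon$ be the sum of the expectations in $\rho$ of the terms of $H$ that touch $W$.

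**Lemma 11.** *There is a constant $a$, depending only on $V$, such that $\varepsilon+\iota\ge a^{-22m}$.*

*Proof.* Take
$$a=\max\{4,\ a_0,\ \|M\|^6,\ \|M^{-1}\|^6\}.$$
Let $W^+$ consist of $W$ and its neighbors, so that $|W^+|\le6m$. Let $\mathbf M$ be the product of the operators $M_v$ over $W^+$, and let $\mathbf M_\partial$ be their product over $W^+\setminus W$. Any product of the $M_v$, or of their inverses, over a subset of $W^+$ has norm at most $a^m$.

*Step 1: satisfying the nearby terms exactly.* Let $\Theta$ be the product of the commuting projectors $\Phi_e$ for edges touching $W$ and $|0\rangle\langle0|_{v,7}$ for $v\in W$. Put $\Psi'=\mathbf M\Theta\mathbf M^{-1}\Psi$.

The definition of $\Pi_e$ gives $(\mathbb 1-\Phi_e)\mathbf M^{-1}=(\mathbb 1-\Phi_e)\mathbf M^{-1}\Pi_e$. The projectors on the work qubits commute with $\mathbf M$. Since $\mathbb 1-\Theta$ is at most the sum of the complements of the factors of $\Theta$, we obtain $\|(\mathbb 1-\Theta)\mathbf M^{-1}\Psi\|^2\le a^{2m}\varepsilon$. Therefore
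$$\delta:=\|\Psi-\Psi'\|\le a^{2m}\sqrt\varepsilon .$$
If $\delta>1/2$, the lemma follows. Otherwise, write
$$\Psi'=\mathbf M\big(|\Omega_W\rangle\otimes|0^m\rangle\otimes\phi\big).$$
Here $\phi$ is a vector on the inner qubits of $W$ and on $R'$, which is $R$ without the outer legs of $W$. It satisfies $\|\phi\|^2\ge a^{-2m}/4\ge a^{-3m}$.

*Step 2: exhibiting a correlation.* Lemma 10 provides $P=\bigotimes_{v\in W}P_v$ and $X$ with
$$\mu:=\langle\phi|P\otimes X|\phi\rangle\ge a^{-4m}.$$
Choose two distinct Pauli strings $Q_1,Q_2$ on the legs of $o$, and take $Y_{Q_1},Y_{Q_2}$ from Lemma 9. Define
$$O_i=(M_o^\dagger)^{-1}(Q_i\otimes P_o)M_o^{-1},\qquad O'_j=(\mathbf M_\partial^\dagger)^{-1}(Y_{Q_j}\otimes X)\,\mathbf M_\partial^{-1}.$$
The operator $O_i$ acts on $o$, the operator $O'_j$ acts on $R$, and $\|O_i\otimes O'_j\|\le a^{3m}$. In an expectation value in $\Psi'$, each site of $W\setminus\{o\}$ contributes $G_v$. Hence
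$$\langle\Psi'|O_i\otimes O'_j|\Psi'\rangle=\langle\phi|\,P_o\otimes\Gamma_W(Q_i,Y_{Q_j})\otimes X\,|\phi\rangle=\mu\,\delta_{ij}. \tag{5}$$

*Step 3: comparing with a product state.* Let $\Psi_o$ and $\Psi_R$ be the marginals of $\Psi$. The $2\times2$ matrix with entries $\operatorname{Tr}(\Psi_oO_i)\operatorname{Tr}(\Psi_RO'_j)$ has rank at most one. Its distance in operator norm from the matrix (5) is thus at least $\mu$, so some entry differs by at least $\mu/2$.

On the other hand, $\big\||\Psi\rangle\langle\Psi|-|\Psi'\rangle\langle\Psi'|\big\|_1\le3\delta$, and Pinsker's inequality gives $\|\Psi_{oR}-\Psi_o\otimes\Psi_R\|_1\le\sqrt{2\iota}$. Consequently,
$$a^{-4m}\le\mu\le2a^{3m}\big(3\delta+\sqrt{2\iota}\big)\le8a^{5m}\sqrt{\varepsilon+\iota}\le a^{7m}\sqrt{\varepsilon+\iota}.$$
Rearranging proves the lemma. ∎

### 4. Summing over sites

Let $\rho$ be a depth-$d$ state. Call two sites *linked* if their backward light cones share an input qubit. An output qubit depends on at most $2^d$ inputs, and an input affects at most $2^d$ outputs. Hence the set $W_o$ of sites linked to $o$, which includes $o$, has size at most
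$$K=7\cdot4^d .$$
Sets of sites with no links between them are in a product state. Let $\varepsilon_o$ and $\iota_o$ be the quantities of Lemma 11 for $W=W_o$.

**Lemma 12.** $\sum_o\iota_o\le2K^3S(\rho)$.

*Proof.* At most $K^3$ sites lie within three links of a given site. We can therefore color the sites with $K^3$ colors so that sites of the same color are at least four links apart.

Fix a color class $A$. The sets $W_o$ with $o\in A$ are disjoint and mutually unlinked. Let $B=\bigcup_{o\in A}(W_o\setminus\{o\})$, and let $A'$ be the set of sites outside $A\cup B$.

Since $\Psi$ is pure, $\iota_o=S(o)+S(W_o)-S(W_o\setminus\{o\})$. Entropy is additive on product states, so
$$\sum_{o\in A}\iota_o=S(A)+S(AB)-S(B)=I(A:A'F).$$
There are no links between $A$ and $A'$, so $I(A:A')=0$. Thus
$$I(A:A'F)=I(A:F\mid A')\le I(AA':F)\le2S(F)=2S(\rho).$$
Summing over the colors completes the proof. ∎

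*Proof of Theorem 5.* The hypotheses give $K<\frac7{16}(7N)^{1/4}<N^{1/4}\le2^{g/2}$. Lemma 11 therefore applies at every site.

Each term of $H$ touches at most two sites, and each site belongs to at most $K$ of the sets $W_o$. Summing Lemma 11 over $o$ and using Lemma 12 gives
$$2K\operatorname{Tr}(H\rho)+2K^3S(\rho)\ge N\,a^{-22K}.$$
Since $K=7\cdot4^d$ and $n=7N$, the theorem follows. ∎

*Proof of Corollary 6.* For part (a), linearity lets us assume that $\sigma$ is a pure depth-$d$ state. The energy bound is then Theorem 5.

Say that two terms of $H$ conflict if a site of one is linked to a site of the other. Each site belongs to six terms, so a term conflicts with at most $12K$ terms, itself included. Coloring the terms, we find a conflict-free family $\{h_j\}$ with total expectation at least $\operatorname{Tr}(H\sigma)/(12K)$. These projectors act on disjoint sets of sites, across which $\sigma$ is a product state. Therefore
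$$\operatorname{Tr}(\Pi_0\sigma)\le\prod_j\big(1-\operatorname{Tr}(h_j\sigma)\big)\le\exp\!\Big(-\frac{\operatorname{Tr}(H\sigma)}{12K}\Big).$$
Increasing $C$ absorbs the factor $12K$.

For part (b), a single-qubit channel has at most four Kraus operators. The output thus has rank at most $4^r2^s$, and so $S(\rho)\le2r+s$. ∎

## Appendix C: Pure states on lattices

We use Tverberg's theorem [19]: any $(r-1)t+1$ points in a real affine space of dimension $t-1$ can be divided into $r$ parts whose convex hulls have a common point.

*Proof of Theorem 7.* Dilate each channel to a unitary, placing the new qubits at a site on which the channel acts. This gives a purification $\Psi$ of $\rho$, prepared by a local unitary circuit of bounded depth. Each site now holds at most $q'$ qubits, where $q'$ depends only on $q$ and $d$. We may assume that each holds at least one. Call all qubits other than the system qubits the *environment*. Regions at distance greater than $2d$ are uncorrelated in $\Psi$.

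Choose an integer $\ell\ge\max\{\ell_0,\,24dDq'/h\}$. If $L<\ell$, the system has bounded size and the claim is immediate. Otherwise, partition the lattice into boxes with sides between $\ell$ and $2\ell$.

*Step 1: counting dimensions.* Fix a box $Q$. Its *shell* consists of its sites within distance $2d$ of the rest of the lattice, and its other sites form the *core*. The shell holds $b\le4dDq'|Q|/\ell$ qubits, so
$$\operatorname{rank}\rho_Q\ge2^{h|Q|}\ge2^{6b}.$$
Let $r$ be the dimension of the environment in the shell. The system in the shell then has dimension $2^b/r$.

Let $\chi$ be the Schmidt rank of $\Psi$ between the core and its complement. The core is uncorrelated with the exterior of $Q$, and their joint state is purified by the shell. Hence $\chi\le2^b$.

Let $\tau$ be the marginal of $\Psi$ on the environment in the core. The marginal on the system in the core has rank at most $\chi\operatorname{rank}\tau$. Therefore $\operatorname{rank}\rho_Q\le(2^b/r)\,\chi\operatorname{rank}\tau$, which gives
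$$\operatorname{rank}\tau\ge r\chi^4. \tag{6}$$

*Step 2: a code in the core.* This step follows Ref. [16]. For a Hermitian operator $O$ acting outside the core, let $Y_O$ be the partial trace of $O|\Psi\rangle\langle\Psi|$ onto the environment in the core. The operator $Y_O$ is Hermitian and depends only on the compression of $O$ to a Schmidt space of dimension $\chi$. These operators therefore form a real vector space $\mathcal Y$ of dimension $t\le\chi^2$, which contains $\tau$.

Choose nonzero vectors $u_1,\dots,u_{(r-1)t+1}$ in the support of $\tau$, one after another, such that $\langle u_j|Y|u_k\rangle=0$ for all $j\ne k$ and $Y\in\mathcal Y$. Each choice is subject to at most $(r-1)t^2$ linear conditions, so Eq. (6) makes this possible. Normalize them so that $\langle u_k|\tau|u_k\rangle=1$.

The functionals $Y\mapsto\langle u_k|Y|u_k\rangle$ lie in an affine space of dimension $t-1$. Tverberg's theorem divides them into $r$ parts, with convex weights $p_k$ in each part, such that all $r$ averages coincide. Put $c_i=\sum_{k\in\text{part }i}\sqrt{p_k}\,u_k$. Then there is a linear functional $\lambda$ with $\lambda(\mathbb 1)=1$ such that
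$$\langle\Psi|\big(|c_i\rangle\langle c_j|\otimes O\big)|\Psi\rangle=\delta_{ij}\,\lambda(O). \tag{7}$$
By linearity, this holds for every operator $O$ acting outside the core.

*Step 3: clearing the environment.* Let $|1\rangle,\dots,|r\rangle$ be an orthonormal basis of the environment in the shell. Define
$$\phi_Q=\sum_{i=1}^rc_i\otimes|i\rangle,\qquad J_Q=|0\cdots0\rangle\langle\phi_Q| ,$$
so that $J_Q$ acts on the environment in $Q$. For $O$ acting outside $Q$, Eq. (7) gives
$$\langle\Psi|J_Q^\dagger J_Q\otimes O|\Psi\rangle=\sum_i\lambda\big(|i\rangle\langle i|\otimes O\big)=\lambda(O)=\langle\Psi|\big(|c_1\rangle\langle c_1|\otimes O\big)|\Psi\rangle=\langle\Psi|O|\Psi\rangle .$$
The last equality holds because the core is uncorrelated with the exterior of $Q$ and $\lambda(\mathbb 1)=1$.

Thus $J_Q\Psi$ and $\Psi$ purify the same state outside $Q$. It follows that $J_Q\Psi=U_Q\Psi$ for some unitary $U_Q$ on $Q$. Operators on different boxes commute, so we can replace the $J_Q$ one at a time:
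$$\prod_QU_Q\,\Psi=\prod_QJ_Q\,\Psi=\psi\otimes|0\cdots0\rangle .$$

The unit vector $\psi$ is obtained by contracting $\Psi$ with a vector on the environment, so it lies in the support of $\rho$. The unitaries $U_Q$ act in parallel on boxes of bounded size, and each is a product of a bounded number of local gates. Appending them to the circuit for $\Psi$ prepares $\psi$ in bounded depth and leaves every ancilla clean. ∎
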